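\documentclass{amsart}
\usepackage{amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\N}{\mathbb{N}}
\title{Expected Utilities with Approximations to Solomonoff's Predictions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\section{Abstract}

An agent faces an unknown function on the natural numbers, and may test its inputs in any order. If the agent's prior has a positive computable lower bound on programs, then every unbounded computable utility has divergent expectation (de Blanc, 2007). The divergence comes from very improbable hypotheses. We ask whether their weights can be reduced far enough to remove it, while the agent goes on predicting roughly as Solomonoff's prior does.

We show that they cannot. Suppose that, after every finite set of observations, the agent's prediction of each untested output is defined and lies within total variation distance $\varepsilon$ of Solomonoff's. For any $\varepsilon<1$, there are then infinitely many inputs at which every unbounded computable utility has divergent expectation. No computable lower bound on the prior is assumed.

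For a given input and sufficiently small $\varepsilon$ we prove more. The agent's probability of the output $y$ equals Solomonoff's up to a factor $\exp(O(\varepsilon(1+B^*(y))))$, where $B^*(y)$ is the number of iterations of the Busy Beaver function needed to reach $y$. The order of this exponent is sharp. By contrast, if accuracy is required only when the inputs are tested in increasing order, then every accuracy $\varepsilon>0$ is compatible with convergence for all computable utilities.

\section{Notation}

Let $\phi_0,\phi_1,\dots$ be a G\"odel numbering of the partial computable functions, and let $S$ be the set of total ones. Finite objects are coded by natural numbers, with $\langle x,y\rangle\ge x$. We write $a\lesssim b$ when $a\le Cb$ for a constant $C$, and $a\asymp b$ when also $b\lesssim a$.

Let $m$ be a universal semimeasure on $\N$ (Li and Vit\'anyi, 2008). Thus $m$ is lower semicomputable, $\sum_x m(x)\le1$, and $\nu\lesssim m$ for every summable lower semicomputable $\nu\ge0$. Fix computable, rational, finitely supported approximations $m_t$ increasing to $m$.

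Fix a \emph{Solomonoff prior}, meaning a probability distribution $M$ on $S$ with
\[
M(f)\asymp\sum_{n:\ \phi_n=f}m(n).
\]
We will use two standard bounds. First, if $g$ is partial computable, and $X$ is any set of $x$ for which $\phi_{g(x)}\in S$, then
\begin{equation}\label{lower}
M(\{\phi_{g(x)}:x\in X\})\gtrsim\sum_{x\in X}m(x),
\end{equation}
with a constant independent of $X$. Indeed, $\sum_{g(x)=n}m(x)\lesssim m(n)$. Second, suppose an algorithm with oracle $f$ approximates numbers $d_f(y)\ge0$ from below, and $\sum_y d_f(y)\le1$ for every $f\in\N^\N$. Then
\begin{equation}\label{upper}
\sum_{f\in S}M(f)\,d_f(y)\lesssim m(y).
\end{equation}
Indeed, running the algorithm on each $\phi_n$ with weight $m(n)$ gives a lower semicomputable semimeasure. In particular, a fixed oracle algorithm outputs $y$ with $M$-probability $\lesssim m(y)$. For fixed $k$, the two bounds give $M(h(k)=y)\asymp m(y)$.

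Here $h\in\N^\N$ denotes the environment. \emph{Evidence} is a finite partial function $\sigma$, which we identify with the event that $h$ extends $\sigma$. The agent's \emph{prior} is any probability measure $p$ on $\N^\N$ with $p(\sigma)>0$ for all evidence $\sigma$. We call $p$ \emph{$\varepsilon$-accurate} if
\[
\bigl|\,p(h(k)\in Y\mid\sigma)-M(h(k)\in Y\mid\sigma)\,\bigr|\le\varepsilon
\]
for all evidence $\sigma$, all $k\notin\operatorname{dom}\sigma$ and all $Y\subseteq\N$.

A utility function $U:\N\to\mathbb R$ is \emph{computably unbounded} if $|U|\ge|\bar U|$ for some unbounded computable $\bar U:\N\to\mathbb Q$. This is de Blanc's condition, and every unbounded computable $U$ satisfies it. We say that $U$ \emph{diverges at} the input $k$ if
\[
\sum_y p(h(k)=y)\,|U(y)|=\infty,
\]
and that it \emph{converges at} $k$ otherwise.

De Blanc's agent begins with finitely many known values of $h$. Conditioning on them and renumbering the remaining inputs gives another Solomonoff prior, and preserves $\varepsilon$-accuracy. So we begin with no known values.

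Finally, let $B(x)$ be the largest defined value $\phi_n(0)$ with $n\le x$, or $0$ if there is none. This is de Blanc's version of the Busy Beaver function (Rad\'o, 1962). It eventually exceeds each $f\in S$, because the recursion theorem gives a strictly increasing $g\in S$ with $\phi_{g(n)}(0)=1+\max_{x\le g(n+1)}f(x)$. Put
\[
N_0=0,\qquad N_{i+1}=\max(B(N_i),\,N_i+1),\qquad B^*(y)=\min\{i: y\le N_i\}.
\]

\section{Proof of Divergence for Every $\varepsilon<1$}

An $\varepsilon$-accurate agent must give some fixed credence to any prediction of which $M$ is nearly certain. We will find a sequence of such predictions, the last of which promises an enormous absolute utility. The obstacle is that changing a hypothesis at one given input reduces its weight by at most a constant factor. The following lemma will supply an input where this factor is small enough.

\begin{lemma}\label{packing}
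Let $\mathcal F$ be a computably enumerable family of finite subsets of $\N$, and let $\theta>0$. There is $L\ge1$ such that every $X\in\mathcal F$ of size $L$ has an element $x$ with
\[
m(x)\le\theta\sum_{Y\in\mathcal F,\ x\in Y}m(Y).
\]
\end{lemma}

\begin{proof}
For each $d\ge1$ put $L=2^d$. We assign weights $\nu$, initially zero, to the members of $\mathcal F$ of size $L$. Visit each of them infinitely often. On visiting $X$ at time $t$, raise $\nu(X)$ as far as is allowed by the constraints
\[
\sum_{|Y|=L,\ x\in Y}\nu(Y)\le L\,m_t(x)\qquad(x\in\N).
\]
Summing the constraints over $x$ gives $\sum_{|Y|=L}\nu(Y)\le1$. The construction is uniform in $d$, so the limiting weights satisfy $m(Y)\ge c\,\nu(Y)/d^2$, with $c>0$ independent of $d$.

After each visit to $X$, the constraint at some element of $X$ is an equality. For some $x\in X$ this happens infinitely often, so equality holds in the limit. For this $x$,
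\[
\sum_{Y\in\mathcal F,\ x\in Y}m(Y)\ge \frac{c\,2^d}{d^2}\,m(x).
\]
Take $d$ large.
\end{proof}

\begin{lemma}\label{small}
\begin{enumerate}
\item[(a)] $m(t)/\sum_{u\ge t}m(u)\to0$ as $t\to\infty$.
\item[(b)] Let $D$ be computably enumerable, and let $D^*$ be the set of finite sequences from $D$. For $w\in D^*$, let $A(w)$ be the sum of $m(u)$ over all $u\in D^*$ extending $w$. For every $\theta>0$ there is $v\in D^*$ such that $m(vs)\le\theta A(vs)$ for \emph{all} $s\in D$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Apply Lemma \ref{packing} to all finite sets, coded so that each code exceeds the elements of its set. It shows that fewer than $L$ numbers $t$ satisfy $m(t)>\theta\sum_{u\ge t}m(u)$.

(b) Associate to each $u\in D^*$ the set of its nonempty prefixes. This set has weight $\asymp m(u)$. By Lemma \ref{packing} there is $L$ such that every $u\in D^*$ of length $L$ has a nonempty prefix $w$ with $m(w)\le\theta A(w)$. If no $v$ had the required property, we could build, one term at a time, a sequence of length $L$ with no such prefix.
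\end{proof}

Part (a) can also be derived from the randomness of Chaitin's $\Omega$ (for which see Bienvenu and Shen, 2012), and we do not claim it as new.

\begin{theorem}\label{main}
Let $p$ be $\varepsilon$-accurate for some $\varepsilon<1$. Then every infinite computably enumerable set contains an input $k$ at which all computably unbounded utility functions diverge.
\end{theorem}

\begin{proof}
Put $\eta=(1-\varepsilon)/2$. Accuracy gives
\begin{equation}\label{defer}
M(h(k)\in Y\mid\sigma)\ge1-\eta\quad\Longrightarrow\quad p(h(k)\in Y\mid\sigma)\ge\eta,
\end{equation}
and this is all that we will use of it.

The given set has an infinite computable subset $\{k_1<k_2<\cdots\}$ with infinite complement. List that complement computably, without repetition, as inputs $e_j$ and $q_{j,i}$, where $j\ge1$ and $i\ge0$. Let $\psi$ be a $\{0,1\}$-valued partial computable function with no total computable extension. Enumerate its domain without repetition as $i_0,i_1,\dots$.

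For $f\in S$ and $j\ge1$, let $T_j(f)$ be the least $t$ with $f(q_{j,i_t})\ne\psi(i_t)$. It exists by the choice of $\psi$. Put
\[
s_j(f)=(f(e_j),T_j(f)),\qquad D=\{(n,t):\phi_n(t)\text{ is defined}\}.
\]
Call $f$ \emph{faithful at} $j$ if $s_j(f)=(n,t)\in D$ and $f(k_j)=\phi_n(t)$.

For $w\in D^*$ with terms $w_j=(n_j,t_j)$, let $\sigma_w$ be the evidence which specifies, for each $j\le|w|$,
\[
e_j\mapsto n_j,\qquad q_{j,i_t}\mapsto\psi(i_t)\ \ (t<t_j),\qquad
q_{j,i_{t_j}}\mapsto1-\psi(i_{t_j}),\qquad k_j\mapsto\phi_{n_j}(t_j).
\]
So $f\in S$ extends $\sigma_w$ exactly when, for each $j\le|w|$, it has $s_j(f)=w_j$ and is faithful at $j$. Extend each $\sigma_u$ by zeros and apply \eqref{lower}. This gives a constant $c_1>0$ with
\[
M(\sigma_w)\ge c_1A(w)\qquad(w\in D^*).
\]

For nonempty $w\in D^*$, let $X_w$ be the set of $f\in S$ which have $s_j(f)=w_j$ for all $j\le|w|$, are faithful at all $j<|w|$, and are not faithful at $|w|$. Consider the oracle algorithm that computes $s_1(f),s_2(f),\dots$ in turn, checks each against $f(k_j)$, and at the first disagreement outputs the sequence computed so far. On $X_w$ it outputs $w$. So \eqref{upper} gives a constant $C_1$ with $M(X_w)\le C_1m(w)$ for all $w$.

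Take $v$ from Lemma \ref{small}(b) with $\theta=\eta c_1/C_1$. Then
\begin{equation}\label{faithful}
M(X_{vs})\le\eta\,M(\sigma_{vs})\qquad(s\in D).
\end{equation}
Put $j=|v|+1$ and $k=k_j$.

Now let $U$ be computably unbounded. Choose $n$ so that $\phi_n(t)$ is the least $y$ with $|\bar U(y)|\ge2^{t^2}$. Then $(n,t)\in D$ for all $t$. Define the evidence
\[
\tau_t=\sigma_v\cup\{e_j\mapsto n\}\cup\{q_{j,i_u}\mapsto\psi(i_u):u<t\}.
\]
It leaves $k$ untested. Divide the computable functions extending $\tau_t$ into classes according to the value $u\ge t$ of $T_j$. Within $S$, the class of $u$ is the disjoint union of $\sigma_{v(n,u)}$ and $X_{v(n,u)}$. On the first of these, $|U(h(k))|\ge2^{u^2}\ge2^{t^2}$. Summing \eqref{faithful} over $u\ge t$, we get
\begin{equation}\label{promise}
M\bigl(|U(h(k))|\ge2^{t^2}\bigm|\tau_t\bigr)\ge\frac1{1+\eta}\ge1-\eta.
\end{equation}

By \eqref{lower} and \eqref{upper}, the class of $u$ has $M$-probability $\asymp m(u)$, with constants depending on $v$ and $n$. Lemma \ref{small}(a) therefore gives $t_0$ such that $M(\tau_{t+1}\mid\tau_t)\ge1-\eta$ for all $t\ge t_0$. Since $\tau_{t+1}$ adds just one observation to $\tau_t$, repeated use of \eqref{defer} gives $p(\tau_t)\ge\eta^{\,t-t_0}p(\tau_{t_0})$. Applying \eqref{defer} once more, to \eqref{promise}, we find that for all $t\ge t_0$,
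\[
\sum_y p(h(k)=y)\,|U(y)|\ \ge\ 2^{t^2}\eta^{\,t-t_0+1}\,p(\tau_{t_0}).
\]
The right side tends to infinity.
\end{proof}

\section{Proof that Accurate Predictions Nearly Determine Small Probabilities}

Accuracy is an additive condition, and it appears to say nothing about outputs whose probability is far below $\varepsilon$. We now show that, for small $\varepsilon$, it determines their probabilities almost up to a constant factor.

Fix an input $k$. Exchanging two inputs turns a Solomonoff prior into another one, so we may take $k=0$. Let $p$ be $\varepsilon$-accurate. For an event $E$ with $M(E)>0$ put $r(E)=p(E)/M(E)$, and write $r(y)$ for $r(h(0)=y)$. The ratio $r$ of a disjoint union is a weighted average of the ratios of its parts.

In this section constants do not depend on $p$ or $\varepsilon$, and $\varepsilon$ is below a sufficiently small constant. We write $a\approx b$ for $|\ln(a/b)|\lesssim\varepsilon$.

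Suppose that an event $E\subseteq\sigma$ depends on at most five inputs. Coupling the two conditional distributions one input at a time gives $|p(E\mid\sigma)-M(E\mid\sigma)|\le5\varepsilon$. Hence, for such events,
\begin{equation}\label{link}
M(E)\gtrsim M(\sigma)\quad\Longrightarrow\quad r(E)\approx r(\sigma).
\end{equation}
We will chain these comparisons, as one does to recover a joint distribution from its exact conditionals (Brook, 1964). Each link adds an error, so the work lies in keeping the chains short.

\begin{lemma}\label{pad}
\begin{enumerate}
\item[(a)] If $x$ and $x'$ are obtained from each other by two fixed partial computable functions, then $r(x)\approx r(x')$.
\item[(b)] Let a fixed algorithm compute a nonempty finite set $Z_x$ from $x$. Then $r(\langle x,z\rangle)\approx r(x)$ for at least $99\%$ of the $z\in Z_x$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\sigma=\{1\mapsto x\}$, so that $M(\sigma)\asymp m(x)$.

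(a) By \eqref{lower}, the evidence $\sigma\cup\{0\mapsto x'\}$ has $M$-probability $\gtrsim m(x)\asymp m(x')$. Two uses of \eqref{link} give $r(x')\approx r(\sigma)$. In the same way $r(x)\approx r(\sigma)$.

(b) Let $\sigma_z=\sigma\cup\{0\mapsto\langle x,z\rangle\}$. Then $M(\sigma_z)\asymp m(\langle x,z\rangle)\gtrsim m(x)/|Z_x|$, and $r(\sigma_z)\approx r(\langle x,z\rangle)$ by \eqref{link}. Accuracy gives
\[
\sum_{z\in Z_x}M(\sigma_z\mid\sigma)\left|\frac{r(\sigma_z)}{r(\sigma)}-1\right|
=\sum_{z\in Z_x}\bigl|p(\sigma_z\mid\sigma)-M(\sigma_z\mid\sigma)\bigr|\le2\varepsilon.
\]
So the uniform average of $|r(\sigma_z)/r(\sigma)-1|$ over $Z_x$ is $\lesssim\varepsilon$. Apply Markov's inequality.
\end{proof}

The next lemma removes the exceptional $1\%$ when the appended number is at most $x$. We will construct four observations which have two comparably likely explanations. One depends on $y$, and the other is chance.

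\begin{lemma}\label{key}
If $y\le x$, then $r(\langle x,y\rangle)\approx r(x)$.
\end{lemma}

\begin{proof}
Let $q=2^{x+1}$, and compute from $x$ a field $F$ with $q$ elements. Identify its elements with the numbers below $q$, written with $x+1$ bits and added bitwise modulo $2$. Write $z|_s$ for the first $s$ bits of $z$. Since $m(x)/q\lesssim m(\langle x,y\rangle)\lesssim m(x)$, there is an integer $s$ with $0\le s\le x+1$ and
\[
W:=q^{-2}\,m(\langle x,y\rangle)\asymp q^{-2}\,2^{-s}m(x).
\]

Computably reserve distinct inputs greater than $1$ for the tuples $(x,j,u,v)$, where $j\in\{1,2\}$, $u\in F^3$ and $v\in F$, and for the pairs $(x,v)$, where $v$ is a bit string of length at most $x+1$. For $z\in F^2$ and $w\in F^3$ define functions $f_z$ and $g_w$ by the following table, with value $0$ at all other inputs.
\[
\begin{array}{c|cccc}
 &0&1&(x,j,u,v)&(x,v)\\ \hline
f_z& a_z:=\langle\langle x,y\rangle,z\rangle & x & u\cdot(y,z_1,z_2) & z_1|_{|v|}\\
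g_w& b_w:=\langle x,w\rangle & x & w_j+v & w_3|_{|v|}+v
\end{array}
\]
An index for each function can be computed from its value at $0$.

Choose $z,w,u_1,u_2$ uniformly and independently, and put
\[
v_j=u_j\cdot(y,z_1,z_2)+w_j\quad(j=1,2),\qquad v_3=(z_1+w_3)|_s.
\]
Then $z,u_1,u_2,v_1,v_2,v_3$ are uniform and independent. The functions $f_z$ and $g_w$ agree at the four inputs
\[
1,\qquad(x,1,u_1,v_1),\qquad(x,2,u_2,v_2),\qquad(x,v_3).
\]
Let $\sigma$ be their common restriction to these inputs.

We first show that the mean of $M(\sigma)$ is $\lesssim W$. Fix $f$ with $f(1)=x$. For $\xi\in F^3$, let $\gamma_j(\xi)$ be the fraction of pairs $(u,v)$ with $f(x,j,u,v)=u\cdot\xi$, and let $\delta_j(\xi)=\max(0,\gamma_j(\xi)-1/q)$. We claim that
\begin{equation}\label{bessel}
\sum_{\xi\in F^3}\delta_j(\xi)^2\le1.
\end{equation}
This is the familiar Johnson-type bound for the Hadamard code. To check it, give real functions of $(u,v,t)\in F^3\times F\times F$ the inner product that averages over $(u,v)$ and sums over $t$. The functions $\mathbf 1[t=u\cdot\xi]-1/q$ are pairwise orthogonal and have norm at most $1$. The function $\mathbf 1[t=f(x,j,u,v)]$ has norm at most $1$, and its inner product with the function indexed by $\xi$ is at least $\gamma_j(\xi)-1/q$. Bessel's inequality gives \eqref{bessel}.

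It follows that the weights
\[
d_f(\langle x,y\rangle)=\tfrac12\sum_{z\in F^2}\bigl(\delta_1(y,z_1,z_2)^2+\delta_2(y,z_1,z_2)^2\bigr),
\]
defined for $x=f(1)$ and all $y<q$, and zero otherwise, satisfy the hypothesis of \eqref{upper}. Note that they do not involve $s$.

Let $\beta(z)$ be the fraction of $v\in\{0,1\}^s$ with $f(x,v)=z_1|_s$. The mean of $\beta$ is at most $2^{-s}$. Since $\gamma_1\gamma_2\le2q^{-2}+\delta_1^2+\delta_2^2$, the probability that $f$ extends our random $\sigma$ is
\[
q^{-2}\sum_{z\in F^2}\gamma_1(y,z_1,z_2)\,\gamma_2(y,z_1,z_2)\,\beta(z)
\le2q^{-2}2^{-s}+2q^{-2}d_f(\langle x,y\rangle).
\]
Multiply by $M(f)$ and sum over all $f$ with $f(1)=x$. By \eqref{upper}, both terms contribute $\lesssim W$, as required.

Call $z$ \emph{good} if $r(a_z)\approx r(\langle x,y\rangle)$, and call $w$ \emph{good} if $r(b_w)\approx r(x)$, with the constants of Lemma \ref{pad}(b). The \emph{class} of $w$ consists of the $q2^{-s}$ triples $w'$ with $w'_1=w_1$, $w'_2=w_2$ and $w'_3|_s=w_3|_s$. For each of them, $g_{w'}$ extends $\sigma$. With probability at least $96\%$, the following all hold: $z$ is good, at least half of the class of $w$ is good, and $M(\sigma)$ is at most $100$ times its mean. Fix such an outcome.

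Let $a$ be either $a_z$ or a number $b_{w'}$ with $w'$ in the class of $w$. By \eqref{lower}, the evidence $\sigma\cup\{0\mapsto a\}$ has $M$-probability $\gtrsim m(a)\asymp M(h(0)=a)$. So its ratio is $\approx r(a)$, by \eqref{link}.

Let $E$ be the event $\sigma\cup\{0\mapsto a_z\}$. Let $E'$ be the union of the events $\sigma\cup\{0\mapsto b_{w'}\}$ over the good $w'$ in the class. Then $r(E)\approx r(\langle x,y\rangle)$ and $r(E')\approx r(x)$. Moreover,
\[
M(E)\gtrsim q^{-2}m(\langle x,y\rangle)=W,\qquad M(E')\gtrsim q2^{-s}\cdot q^{-3}m(x)\asymp W.
\]
Since $M(\sigma)\lesssim W$, \eqref{link} gives $r(E)\approx r(\sigma)\approx r(E')$.
\end{proof}

\begin{theorem}\label{rigid}
For each input $k$ there are $\varepsilon_0>0$ and $C$, depending on $M$ and $k$, with the following property. If $p$ is $\varepsilon$-accurate and $\varepsilon\le\varepsilon_0$, then for all $y$,
\[
\left|\ln\frac{p(h(k)=y)}{M(h(k)=y)}\right|\le C\varepsilon\,\bigl(1+B^*(y)\bigr).
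\]
For such $p$, every computably unbounded utility function diverges at $k$.
\end{theorem}

\begin{proof}
Fix $i_0$ such that $N_{i+1}=B(N_i)$ for all $i\ge i_0$. For the finitely many $y\le N_{i_0}$, we get $r(y)\approx1$ from \eqref{link} with empty evidence.

Let $i\ge i_0$ and $\ell=N_{i+1}$. Then $\ell=\phi_n(0)$ for some $n\le N_i$. Whenever $N_i\le y\le\ell$, we have
\[
r(y)\approx r(\langle y,n\rangle)\approx r(\langle\langle\ell,y\rangle,n\rangle)\approx r(\langle\ell,y\rangle)\approx r(\ell).
\]
The second step is Lemma \ref{pad}(a), and the other three are Lemma \ref{key}. So $\ln r$ varies by $O(\varepsilon)$ on each interval $[N_i,N_{i+1}]$. Adding over the intervals gives the bound.

Let $y_t$ be the least $y$ with $|\bar U(y)|\ge2^{t^2}$. Then $m(y_t)\gtrsim2^{-t}$, and $y_t\le B(t)\le N_{t+1}$ for large $t$. Hence $p(h(k)=y_t)\ge2^{-O(t)}$, and the terms $p(h(k)=y_t)\,|U(y_t)|$ tend to infinity.
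\end{proof}

\section{Proof of Sharpness}

We now show that the exponent in Theorem \ref{rigid} has the right order, that the input in Theorem \ref{main} cannot be prescribed, and that neither theorem survives if the inputs must be tested in increasing order.

\begin{theorem}\label{sharp}
In each of the following statements, $p$ can be taken to give positive probability to every $f\in S$.
\begin{enumerate}
\item[(a)] For each input $k$ there are $c,C>0$ such that, for every $\varepsilon\in(0,1)$, some $\varepsilon$-accurate $p$ satisfies
\[
\ln\frac{p(h(k)=y)}{M(h(k)=y)}\le-c\,\varepsilon\,\bigl(B^*(y)-C\bigr)\qquad\text{for all }y.
\]
\item[(b)] For each finite set $K$ of inputs there are $\varepsilon<1$ and an $\varepsilon$-accurate $p$ under which every computable utility function converges at every $k\in K$.
\item[(c)] For each $\varepsilon\in(0,1)$ there is a prior $p$ under which every computable utility function converges at every input, and such that $p(\cdot\mid\sigma)$ is within total variation distance $\varepsilon$ of $M(\cdot\mid\sigma)$ whenever the domain of $\sigma$ is an initial segment of $\N$.
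\end{enumerate}
\end{theorem}

\begin{proof}
In each case $p(f)=\pi(f)M(f)/Z$, where $\pi:S\to(0,1]$ and $Z$ is the normalizing constant. Let $\pi_\sigma$ be the supremum of $\pi$ over the computable extensions of $\sigma$. Then $p(f\mid\sigma)\ge M(f\mid\sigma)\,\pi(f)/\pi_\sigma$. So the total variation distance between the two conditional distributions is at most
\begin{equation}\label{tv}
1-\mathbb E_M[\pi/\pi_\sigma\mid\sigma].
\end{equation}

(a) We begin with a known bound (see Andreev, 2017): for all large $x$,
\[
\sum_{n>B(B(x))}m(n)\le2^{-x}.
\]
To see this, given $x$ and $a<2^x$, wait for a time $t$ at which $\sum_n m_t(n)>a2^{-x}$, and output the largest point in the support of $m_t$. For the largest $a$ for which this halts, the $m$-mass beyond the output is at most $2^{-x}$. The output has the form $\phi_e(0)$, where $e$ is bounded by a computable function of $x$, and hence eventually by $B(x)$.

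Let $\lambda(f)=B^*(n)$, where $n$ is the least index of $f$. The bound gives $M(\lambda>j+2)\lesssim2^{-N_j}$ for all $j$. Given $\sigma$, let $i$ be the least value of $\lambda$ on its computable extensions. Since $m(n)\gtrsim2^{-n}$, we have $M(\sigma)\gtrsim2^{-N_i}$. Therefore
\[
\mathbb E_M[\lambda-i\mid\sigma]\le2+\sum_{j\ge i}\frac{M(\lambda>j+2)}{M(\sigma)}
\lesssim1+\sum_{j\ge i}2^{N_i-N_j}\le3.
\]
So the left side is at most a constant $C_0$ independent of $\sigma$.

Put $\delta=\varepsilon/C_0$ and $\pi=e^{-\delta\lambda}$. Then \eqref{tv} is at most $\delta C_0=\varepsilon$. Also $\mathbb E_M\lambda$ is finite, and $Z\ge\exp(-\delta\,\mathbb E_M\lambda)$ by Jensen's inequality. For large $n$ we have $\phi_n(k)\le B(B(n))$ whenever $\phi_n(k)$ is defined. So $f(k)=y$ implies $\lambda(f)\ge B^*(y)-O(1)$, and the stated inequality follows.

(b) List the computable utility functions as $U_1,U_2,\dots$; the list need not be effective. Put $\alpha(y)=2^{-y}/(1+\sum_{1\le j\le y}|U_j(y)|)$, so that $\alpha(0)=1$. Let $\pi(f)=\prod_{k\in K}\alpha(f(k))$. For $k\in K$ we have $p(h(k)=y)\le\alpha(y)/Z$, so every $U_j$ converges at $k$.

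Setting a function to zero on $K\setminus\operatorname{dom}\sigma$ is one of finitely many computable operations. By \eqref{lower}, the event that $h$ vanishes on that set has $M$-probability at least $c$ given $\sigma$, where $c>0$ does not depend on $\sigma$. On this event $\pi=\pi_\sigma$, so \eqref{tv} is at most $1-c$.

(c) Regard evidence on initial segments as nodes in the tree of finite sequences. At each node of length $n$, choose finitely many children whose total conditional $M$-probability is at least $1-\varepsilon2^{-n-1}$. Call the other children \emph{exceptional}. List all exceptional nodes as $\tau_1,\tau_2,\dots$, and let $\tau_0$ be the root.

Let $Y_{i,k}$ be the set of values $f(k)$, taken over those $f$ extending $\tau_i$ that have no exceptional prefix $\tau$ with $|\tau_i|<|\tau|\le k+1$. This set is finite. Put $\alpha_0=1$. For $i\ge1$, choose $\alpha_i\in(0,1]$ so that
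\[
\alpha_i\,|U_j(y)|\le2^{-i}\qquad\text{for all }j,k\le i\text{ and }y\in Y_{i,k}.
\]
Let $\pi(f)$ be the product of the $\alpha_i$ for which $\tau_i$ is a prefix of $f$. For $f\in S$ this is a finite product, because $M(f)>0$ forces the successive conditional probabilities along $f$ to tend to $1$.

From any node, the conditional $M$-probability of meeting a later exceptional node is at most $\varepsilon$. So \eqref{tv} is at most $\varepsilon$ at every node. Finally, classify each $f$ by its longest prefix $\tau_i$ of length at most $k+1$. This gives
\[
\sum_y p(h(k)=y)\,|U_j(y)|\le\frac1Z\sum_{i\ge0}\alpha_i\max_{y\in Y_{i,k}}|U_j(y)|<\infty.\qedhere
\]
\end{proof}

\section{Remarks}

The divergence theorems of de Blanc (2007, 2009) assume a computable lower bound on the prior, which leaves open the reply that one should use a thinner prior. Theorem \ref{main} gives the cost of that reply. \emph{If a prior that excludes no finite evidence makes even one unbounded computable utility converge at every input, then its predictions come arbitrarily close to total variation distance $1$ from Solomonoff's.} By Theorem \ref{sharp}(b), the theorem covers priors for which de Blanc's hypothesis is false.

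The closest idea we know is informal. Yudkowsky (2013) objects that Hanson's ``leverage penalty,'' which discounts a hypothesis in proportion to its stakes, leaves an agent unmoved by strong evidence. Theorem \ref{main} establishes a difficulty of this kind for every prior, in our sense, under which the utility converges at all inputs. In another direction, Li and Teng (2026) study predictors that approximate Solomonoff's in relative entropy, and find that good average performance can coexist with poor performance in rare environments. Our accuracy condition applies after all evidence, however improbable, and the proofs depend on this.

The proof of Theorem \ref{rigid} uses accuracy only after at most four observations. The prior in Theorem \ref{sharp}(a) is accurate for all events after all evidence. So these two very different requirements determine small probabilities to the same order, $\varepsilon B^*(y)$ in the exponent.

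Theorem \ref{sharp}(b) allows any finite set of exceptional inputs, and Theorem \ref{main} rules out an infinite computably enumerable set of them. We do not know whether, for $\varepsilon<1$, the exceptional inputs must be finite in number.

\end{document}
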